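\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.3cm]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\OP}{O_{\mathbb P}}
\newcommand{\oP}{o_{\mathbb P}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\U}{\mathcal U}
\newcommand{\one}{\mathbf 1}
\newcommand{\hb}{\widehat\beta_n}
\newcommand{\tb}{\widetilde\beta_n}

\title{Sharp dimension thresholds for the consistency of unrestricted robust
estimators in logistic regression with bounded covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In logistic regression with $p$ bounded covariates and $n$ observations,
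$M$-estimators with a bounded loss have been shown to be consistent for $p/n\to0$
when the minimization is restricted to an $\ell_1$ ball. We determine what remains
true without the restriction. We assume that the second moment matrix has
eigenvalues bounded away from zero and that the true vector is bounded in $\ell_1$.
Our class of losses contains the least squares, density power divergence and
Croux--Haesbroeck losses. With no penalty, or with one that is uniformly $o(1/p)$,
the global minimizer is consistent in all such models if and only if $p^3/n^2\to0$.
Beyond this threshold it can diverge arbitrarily fast, in a correctly specified
model with one active covariate where maximum likelihood is consistent whenever
$p/n\to0$. For the SCAD and MCP penalties with $\lambda_n\to0$ and
$\sqrt n\lambda_n\to\infty$, the necessary and sufficient condition is
$p\lambda_n\to0$.
\end{abstract}

\section{Introduction}

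A standard way to make logistic regression robust is to bound the contribution of
each observation to the deviance. The resulting criterion is not convex, and it stays
finite as the coefficients go to infinity. Its global minimizer may therefore give up
a few observations in exchange for a slightly better fit to the others. This paper
finds the dimension at which that starts to happen when the covariates are bounded
and the data contain no contamination.

Estimators of this kind go back to \citet{BY}. They include the proposal of
\citet{CH}, the least squares estimator used by \citet{CS} and the minimum divergence
estimators of \citet{Basu}. Penalized versions were introduced by \citet{BBC1}, and
\citet{BBC2} studied them when the dimension $p$ grows with the sample size $n$.
Theorem 3.1 of the latter paper treats non-degenerate designs with $p/n\to0$ and a
penalty that vanishes asymptotically at the true vector. It proves consistency in two
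settings. In part (b), the covariates are bounded and the estimator is restricted to
a fixed $\ell_1$ ball containing the true vector. In part (c), the estimator is
unrestricted, the signal has bounded variance and the covariates are elliptical. This
leaves open the unrestricted estimator with bounded covariates.

Other results in growing dimension do not cover this case. Those of \citet{HS},
\citet{CaS} and \citet{CLM} rest on convexity. For non-convex losses, \citet{MBM} work
in a ball with sub-Gaussian covariates, while \citet{Vil} assume Gaussian covariates
and either a norm constraint or a coercive penalty. Bounds for arbitrary designs, such
as those of \citet{BC} for $\rho$-estimators and \citet{CPZ} for the likelihood ratio,
concern the quality of the fit. With bounded covariates, a direction of the parameter
space may be visible in only a fraction of order $1/p$ of the population. A squared
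prediction error then locates the coefficients only if it is below $1/p$, so even the
parametric order $p/n$ is of no use beyond $p\asymp\sqrt n$.

We show that, without a penalty, the threshold is $p\asymp n^{2/3}$. Below it the
global minimizer exists and has error of order $\sqrt{p/n}$. At or above it, there are
well-conditioned bounded designs on which the norm of the estimator exceeds any
prescribed sequence. Thus neither the restriction in part (b) nor the ellipticity in
part (c) can be removed. The example uses the incidental parameter bias of \citet{NS};
see \citet{Sar} for strata of growing size. This bias is of order $p/n$ and is normally
harmless for consistency, but a bounded loss can turn it into divergence. The exponent
$2/3$ is familiar from approximations to the distribution of likelihood ratios
\citep{Por}. We know of no earlier work in which it governs consistency. A second
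example shows that the SCAD and MCP penalties, tuned for variable selection, can cause
divergence in much smaller dimensions, and here too we find the exact condition.

Section \ref{sec:prelim} defines the estimators and lists the assumptions. Section
\ref{sec:cons} contains the positive results, and Section \ref{sec:sharp} the examples
and the resulting thresholds. All proofs are in the Appendix.

\section{Preliminaries: Robust penalized estimators}\label{sec:prelim}

For each $n$, we observe independent copies $(y_i,x_i)$, $1\le i\le n$, of a pair
$(y,x)\in\{0,1\}\times\R^p$ with
\[
\Pp(y=1\mid x)=F(x\T\beta_0),\qquad F(t)=1/(1+e^{-t}).
\]
The dimension $p$, the vector $\beta_0$ and the law of $x$ may depend on $n$. We put
$H=\E(xx\T)$ and write $\|\cdot\|$ for the Euclidean norm. \emph{With high probability}
means with probability tending to one.

Given a bounded function $\rho$ on $[0,\infty)$ with derivative $\psi$, let
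$G(t)=\int_0^t\psi(-\log u)\,du$ and
\[
\phi(y,t)=y\,\rho(-\log F(t))+(1-y)\,\rho(-\log F(-t))+G(F(t))+G(F(-t)).
\]
The unrestricted estimator $\hb$ is any minimizer over $\R^p$ of
\begin{equation}\label{eq:crit}
L_n(\beta)+I_{\lambda_n}(\beta),\qquad
L_n(\beta)=\frac1n\sum_{i=1}^n\phi(y_i,x_i\T\beta),
\end{equation}
where $I_{\lambda_n}$ is a penalty. Differentiation gives
\begin{equation}\label{eq:score}
\partial_t\phi(y,t)=\{F(t)-y\}\,\nu(t),\qquad
\nu(t)=\psi(-\log F(t))F(-t)+\psi(-\log F(-t))F(t).
\end{equation}
The SCAD penalty of \citet{FL} and the MCP of \citet{Zh}, with fixed second parameter
$a$, have the form
\begin{equation}\label{eq:scad}
I_\lambda(\beta)=\lambda^2\sum_{j=1}^pJ(|\beta_j|/\lambda).
\end{equation}
Here $J$ is continuous and nondecreasing, $J(0)=0$, and $0<J(b)\le\min\{b,(a+1)/2\}$
for $b>0$. We use nothing else about them.

\subsection{Assumptions}

The loss is assumed throughout to satisfy the following two conditions.
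\begin{enumerate}[label=\textbf{R\arabic*}]
\item\label{R1} $\rho$ is bounded and $\rho(0)=0$. Its derivative $\psi$ is bounded,
Lipschitz, nonnegative, and positive on $[0,\log2]$.
\item\label{R2} $\psi$ is continuously differentiable on $(0,\infty)$, except possibly
at finitely many points. At each such point $t$, $\psi'$ has one-sided limits and
$(1-e^{-t})\,|\psi'(t+)-\psi'(t-)|<\psi(t)$.
\end{enumerate}

\begin{remark}
Both conditions hold when $\psi(t)$ is proportional to $e^{-ct}$, $c>0$, which gives the
least squares and minimum divergence estimators. They hold for the function
$\psi(t)=\exp(-\sqrt{\max(t,c)})$ of \citet{CH}, because $1-e^{-c}<2\sqrt c$. The
function $\psi(t)=(1-t/c)_+$ of \citet{BY} violates the inequality in \ref{R2}. That
inequality is not used in the proof of Theorem \ref{thm:ex1}.
\end{remark}

We call a sequence of models \emph{bounded} if, for positive constants $M$, $\tau$ and
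$R$ and all large $n$,
\begin{enumerate}[label=\textbf{X\arabic*}]
\item $\|x\|_\infty\le M$ almost surely;
\item the smallest eigenvalue of $H$ is at least $\tau$;
\item $\|\beta_0\|_1\le R$.
\end{enumerate}
These are the conditions under which Theorem 3.1(b) of \citet{BBC2} gives consistency
of the restricted estimator. We consider two types of penalty.
\begin{enumerate}[label=\textbf{P\arabic*}]
\item\label{P1} $I_{\lambda_n}$ is continuous and nonnegative, and
$\bar I_n=\sup_\beta I_{\lambda_n}(\beta)=o(1/p)$.
\item\label{P2} $I_{\lambda_n}$ is the SCAD or MCP penalty, $\lambda_n\to0$ and
$\sqrt n\,\lambda_n\to\infty$.
\end{enumerate}
Condition \ref{P1} covers the unpenalized estimator. By \eqref{eq:scad}, it also covers
SCAD and MCP when $p\lambda_n\to0$.

\section{Consistency and rates of convergence}\label{sec:cons}

To go past $p\asymp\sqrt n$, we compare $L_n(\beta)$ with its value at the linear
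approximation to the estimator. With $\eta_i=x_i\T\beta_0$, this approximation is
\[
\tb=\beta_0+\Big(\sum_{i=1}^nF'(\eta_i)\nu(\eta_i)x_ix_i\T\Big)^{-1}
\sum_{i=1}^n\{y_i-F(\eta_i)\}\nu(\eta_i)x_i .
\]
The first result is a growth inequality on the whole of $\R^p$. It holds for fixed
designs, with independent responses, and involves the design only through its
leverages.

\begin{theorem}\label{thm:fixed}
Assume \ref{R1} and \ref{R2}. Let $x_1,\dots,x_n$ be non-random vectors spanning $\R^p$
such that
\[
\max_i|x_i\T\beta_0|\le B,\qquad
\max_i x_i\T\Big(\sum_jx_jx_j\T\Big)^{-1}x_i\le h,
\]
where $B$ is fixed and $h=h_n$ satisfies $h\log^{12}n\to0$. Then there is $c>0$,
depending only on $\rho$ and $B$, such that
\[
n\{L_n(\beta)-L_n(\tb)\}\ \ge\
c\sum_{i=1}^n\min\big\{1,[x_i\T(\beta-\tb)]^2\big\}-\OP(1+ph)
\qquad\text{for all }\beta\in\R^p,
\]
with a remainder that does not depend on $\beta$. Moreover,
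$\sum_i[x_i\T(\tb-\beta_0)]^2$ and $n|L_n(\tb)-L_n(\beta_0)|$ are $\OP(p)$. These bounds
are uniform over the designs and vectors $\beta_0$ satisfying the assumptions.
\end{theorem}

In a bounded model the leverages are of order at most $p/n$, which leads to the next
result.

\begin{theorem}\label{thm:cons}
Assume \ref{R1} and \ref{R2}, and let the sequence of models be bounded.
\begin{enumerate}[label=(\alph*)]
\item If $(p/n)\log^{12}n\to0$, then $\|\tb-\beta_0\|^2$ and $|L_n(\tb)-L_n(\beta_0)|$
are $\OP(p/n)$. For some $c>0$ depending only on $\rho$, $M$, $\tau$ and $R$, uniformly
in $\beta\in\R^p$,
\begin{equation}\label{eq:growth}
L_n(\beta)-L_n(\tb)\ \ge\ c\min\Big\{\|\beta-\tb\|^2,\frac1p\Big\}
-\OP\Big(\frac1n+\frac{p^2}{n^2}\Big).
\end{equation}
\item If $p^3/n^2\to0$ and \ref{P1} holds, then \eqref{eq:crit} has a minimizer with
high probability and, uniformly over all minimizers,
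$\|\hb-\beta_0\|^2=\OP(p/n+\bar I_n)$.
\end{enumerate}
\end{theorem}

\begin{remark}
The threshold can be read from \eqref{eq:growth}. Moving far from $\tb$ costs at least a
multiple of $1/p$, and at most a multiple of $1/n+p^2/n^2$ can be recovered. For
comparison, the prediction bound $\OP(\sqrt{p/n})$ of \citet[Theorem 3.1(a)]{BBC2} is
$\oP(1/p)$ when $p^3/n\to0$.
\end{remark}

\section{Inconsistency and sharp thresholds}\label{sec:sharp}

We first construct a model in which both the cost $1/p$ and the gain $p^2/n^2$ occur
when $p\asymp n^{2/3}$. Suppose that $p\ge c_0n^{2/3}$, where $0<c_0\le1$. Let $q+1$ be
the largest power of two not exceeding $c_0n^{2/3}/2$. Let $u_0,\dots,u_q$ be the rows
of a Hadamard matrix of order $q+1$, so that they are orthogonal and have entries
$\pm1$. Split $\R^p$ as $\R\times\R^{q+1}\times\R^{p-q-2}$ and, given
$\delta,\varepsilon>0$, let
\begin{equation}\label{eq:model}
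x=\begin{cases}
(1,\ 0,\ 0)&\text{with probability }1/4,\\
(1,\ \sigma u_g+\varepsilon u_0,\ 0)&\text{with probability }1/(8q),
 \text{ for each }1\le g\le q,\ \sigma=\pm1,\\
(0,\ u_0,\ 0)&\text{with probability }\delta/q,\\
(0,\ 0,\ \varsigma)&\text{otherwise,}
\end{cases}
\end{equation}
where $\varsigma$ is a vector of independent symmetric signs. We refer to the four lines
as types (i) to (iv). Fix $\eta_0\in(0,1]$ such that $\nu$ is continuously differentiable
near $\eta_0$, which excludes only finitely many values, and put
$\beta_0=(\eta_0,0,0)$.

\begin{theorem}\label{thm:ex1}
Assume \ref{R1}, \ref{R2}, \ref{P1} and $p\ge c_0n^{2/3}$. There is $\delta\in(0,1/4]$,
depending only on $\rho$, $\eta_0$ and $c_0$, such that for any sequence $\Gamma_n\ge1$,
model \eqref{eq:model} with $\varepsilon=1/(n\Gamma_n)$ has the following properties.
\begin{enumerate}[label=(\alph*)]
\item For large $n$, $\|x\|_\infty\le2$, $\|\beta_0\|_1\le1$ and the eigenvalues of $H$
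lie in $[\delta/2,1]$.
\item With high probability, \eqref{eq:crit} has no minimizer of norm at most $\Gamma_n$.
\item If $p/n\to0$, then with high probability \eqref{eq:crit} does have a minimizer.
The maximum likelihood estimator also exists with high probability, and it satisfies
$\|\widehat\beta_{\mathrm{ML}}-\beta_0\|^2=\OP(p/n)$.
\end{enumerate}
\end{theorem}

\begin{remark}
Each of the $q$ strata of type (ii) has its own nuisance parameter. Fitting these
parameters biases the common intercept of the strata by an amount of order $q/n$. Types
(i) and (ii) therefore favour different intercepts, and letting them differ lowers $L_n$
by order $q^2/n^2$. The model allows this only through the term $\varepsilon u_0$, whose
coefficient must then be huge. Only the observations of type (iii) oppose this, and with
a bounded loss they can be given up at a cost of order $\delta/q$.

The model has a single active covariate and satisfies assumptions Z1 to Z4 of
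\citet{BBC2}. Multiplying $x$ by an independent random sign makes it centred and
symmetric, and leaves the law of $L_n$ unchanged since $\phi(0,t)=\phi(1,-t)$. For
$p/n\to0$, ellipticity is thus the only hypothesis of their Theorem 3.1(c) that fails.
\end{remark}

In the second example, the gain comes from the penalty. A divergent vector reproduces
the true linear predictor on most of the population with fewer non-zero coordinates.

\begin{theorem}\label{thm:ex2}
Assume \ref{R1}, \ref{R2}, \ref{P2} and $p\lambda_n\ge c_0$, where $0<c_0\le1$. There is
$\delta>0$, depending only on $\rho$, $J$ and $c_0$, with the following property. For any
sequence $\Gamma_n\ge1$, there are models such that
\begin{enumerate}[label=(\alph*)]
\item for large $n$, $\|x\|_\infty\le1$, $\|\beta_0\|_1\le1$,
$I_{\lambda_n}(\beta_0)\le\lambda_n$ and the eigenvalues of $H$ lie in $[\delta/2,1]$;
\item with high probability, \eqref{eq:crit} has no minimizer of norm at most $\Gamma_n$.
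\end{enumerate}
\end{theorem}

Fix the sequences of dimensions and penalties. Say that the estimator is
\emph{consistent on bounded models} if, for every bounded sequence of models, a minimizer
of \eqref{eq:crit} exists with high probability and the supremum of $\|\hb-\beta_0\|$
over all minimizers tends to zero in probability.

\begin{corollary}\label{cor:iff}
Assume \ref{R1} and \ref{R2}.
\begin{enumerate}[label=(\alph*)]
\item Under \ref{P1}, the estimator is consistent on bounded models if and only if
$p^3/n^2\to0$.
\item Under \ref{P2}, it is consistent on bounded models if and only if $p\lambda_n\to0$.
\end{enumerate}
\end{corollary}

\begin{remark}
For well-conditioned designs, the selection results of \citet{BBC2} use
$\lambda_n\sqrt{n/p}\to\infty$. Such a sequence $\lambda_n\to0$ can be chosen to give
consistency on bounded models if and only if $p^3/n\to0$. In the example behind Theorem
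\ref{thm:ex2}, the non-zero coefficients equal $\lambda_n$. It therefore says nothing
about models whose smallest non-zero coefficient is of larger order than $\lambda_n$.

Corollary \ref{cor:iff} does not settle SCAD and MCP in the intermediate range
$1/p\lesssim\lambda_n\lesssim n^{-1/2}$, and it does not treat unbounded penalties such
as the LASSO.
\end{remark}

\appendix
\section{Appendix}

The letters $c$ and $C$ denote positive constants that do not depend on $n$ and may
change from line to line. By \ref{R1}, the function $\nu$ is positive, bounded and
Lipschitz, and $\int_\R\nu=2\|\rho\|_\infty$. Hence $\phi(y,\cdot)$ has oscillation at
most $2\|\rho\|_\infty$ and a bounded Lipschitz derivative. For $|\eta|\le B$,
\begin{equation}\label{eq:M}
\mathcal M(\eta,v):=\int_0^v\{F(\eta+u)-F(\eta)\}\nu(\eta+u)\,du\ \ge\ c\min(1,v^2),
\end{equation}
because the integrand has the sign of $u$ and has modulus at least $c|u|$ for $|u|\le1$.

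We use the usual maximal inequality: if $\E e^{uZ_j}\le e^{u^2\sigma^2/2}$ for all $u$
and $1\le j\le N$, then $\E\max_jZ_j\le\sigma\sqrt{2\log N}$.

\subsection{Proofs of the results in Section \ref{sec:cons}}

Until the proof of Theorem \ref{thm:cons}, we work under the assumptions of Theorem
\ref{thm:fixed}, with $n\ge2$ and $h\le1/4$. Constants depend only on $\rho$ and $B$,
and those written $C_\epsilon$ also on $\epsilon$. Let $X$ be the design matrix,
$\U\subset\R^n$ its column space and $P$ the orthogonal projection onto $\U$. Then
$P_{ii}\le h$ and $\sum_iP_{ii}=p$. Put
\[
Q(t)=\sum_{i=1}^n\min(1,t_i^2),\qquad \U(w)=\{t\in\U:Q(t)\le w\}.
\]
Every $t\in\U$ satisfies $|t_i|\le\sqrt h\|t\|$, so $Q(t)=\|t\|^2$ when
$\|t\|^2\le1/h$. As $Q$ is nondecreasing along rays,
\begin{equation}\label{eq:Q}
Q(t)\ge\min(\|t\|^2,1/h),\qquad t\in\U.
\end{equation}

For a set $A$ of indices, $t_A$ denotes $t$ with the coordinates outside $A$ set to zero.
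Let $\Pi^A$ be the orthogonal projection onto $\{t_{A^c}:t\in\U\}$. For $i\notin A$,
\begin{equation}\label{eq:lev}
\Pi^A_{ii}=\sup\{t_i^2:t\in\U,\ \|t_{A^c}\|\le1\}
\end{equation}
is the leverage of $i$ after deleting $A$. It is nondecreasing in $A$.

The first three lemmas show that the vectors in the possibly unbounded set $\U(w)$ have
few approximate level sets. The first is the perceptron argument of \citet{Nov}. A
\emph{word} is a finite sequence of pairs $(i_j,\sigma_j)\in\{1,\dots,n\}\times\{\pm1\}$,
and $e_1,\dots,e_n$ is the canonical basis.

\begin{lemma}\label{lem:perc}
Let $\Pi$ be an orthogonal projection with $\Pi_{ii}\le\ell$ for all $i$ in a set
$\mathcal I$. Let $t$ be in its range and $\gamma>0$. There is a word of length at most
$\ell\|t\|^2/\gamma^2$ such that $t'=(\gamma/\ell)\sum_j\sigma_j\Pi e_{i_j}$ satisfies
$|t_i-t_i'|\le\gamma$ for all $i\in\mathcal I$.
\end{lemma}

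\begin{proof}
Start from $t'=0$. If $|t_i-t_i'|>\gamma$ for some $i\in\mathcal I$, add
$\operatorname{sign}(t_i-t_i')(\gamma/\ell)\Pi e_i$ to $t'$. Each such step lowers
$\|t-t'\|^2$ by at least $2\gamma^2/\ell-\gamma^2/\ell=\gamma^2/\ell$.
\end{proof}

The next lemma encodes a set by a short string, in the manner of \citet{KW}. Leverages
were used by \citet{CWW} to locate large coordinates under a truncated quadratic loss.
What we need here is a description much shorter than the size $w$ of the set.

\begin{lemma}\label{lem:cont}
For every $w>0$ there is a family $\mathcal A$ of sets of at most $w$ indices, with
$\log|\mathcal A|\le Cw\sqrt h\log^2n$, such that each $t\in\U(w)$ satisfies
$\|t_{A^c}\|^2\le18w$ for some $A\in\mathcal A$.
\end{lemma}

\begin{proof}
Fix $t\in\U(w)$. Let $S=\{i:|t_i|>1\}$, so that $|S|\le w$, and let
$E=\{i\notin S:\Pi^S_{ii}>\sqrt h\}$. By \eqref{eq:lev}, the terms of
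\[
\sum_{i\notin S}(\Pi^S_{ii}-P_{ii})\le p-\sum_{i\notin S}P_{ii}
=\sum_{i\in S}P_{ii}\le hw
\]
are nonnegative. Hence $|E|\le hw/(\sqrt h-h)\le2w\sqrt h$. Starting from $A=\emptyset$,
repeat the following two steps, which preserve the inclusion $A\subset S$.

\emph{Step 1.} As long as some $i\notin A\cup E$ has $\Pi^A_{ii}>\sqrt h$, add the
smallest such $i$ to $A$. This index is in $S$, since otherwise
$\Pi^S_{ii}\ge\Pi^A_{ii}>\sqrt h$ would put it in $E$.

\emph{Step 2.} If $\|t_{A^c}\|^2\le18w$, stop. Otherwise, let $v_1\ge v_2\ge\cdots$ be
the numbers $|t_i|$, $i\notin A$, that exceed $3$. The other coordinates contribute at
most $9w$ to $\|t_{A^c}\|^2$, so $\sum_mv_m^2\ge\|t_{A^c}\|^2/2$. Consequently, for some
$m$,
\[
mv_m^2\ge\frac{\|t_{A^c}\|^2}{2(1+\log n)}.
\]
Apply Lemma \ref{lem:perc} to $\Pi^A$ and $t_{A^c}$, with $\mathcal I=(A\cup E)^c$,
$\ell=\sqrt h$ and $\gamma=v_m/3>1$. We get a word of length at most
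$18m\sqrt h(1+\log n)$. Add to $A$ the set
\begin{equation}\label{eq:batch}
\{i\in\mathcal I:|t_i'|\ge2\gamma\}
=\Big\{i\in\mathcal I:\Big|\sum_j\sigma_j\Pi^A_{i,i_j}\Big|\ge2\sqrt h\Big\}.
\end{equation}
Its elements satisfy $|t_i|\ge\gamma>1$, so they lie in $S$. It contains the indices of
$v_1,\dots,v_m$. In particular, the word is not empty.

The values of $m$ add up to at most $|S|\le w$. So the procedure stops, and the words
have total length at most $18w\sqrt h(1+\log n)$. Neither Step 1 nor the right-hand side
of \eqref{eq:batch} involves $t$ or $\gamma$. The final set $A$ is therefore determined
by $E$ and the list of words. If we mark the last letter of each word, these data form a
string of length at most $Cw\sqrt h\log n$ over an alphabet of $5n$ letters. There are at
most $(5n+1)^{Cw\sqrt h\log n}$ such strings.
\end{proof}

\begin{lemma}\label{lem:level}
For $w>0$ and $0<a<b$ there is a family $\mathcal D(w,a,b)$ of sets of indices with
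\[
\log|\mathcal D(w,a,b)|\le Cw\sqrt h\,\{1+(b-a)^{-2}\}\log^2n
\]
such that, for each $t\in\U(w)$, some member $D$ satisfies
$\{i:t_i>b\}\subset D\subset\{i:t_i>a\}$. The family contains the empty set, and its
members have at most $w/\min(1,a^2)$ elements.
\end{lemma}

\begin{proof}
Given $t$, take $A$ from Lemma \ref{lem:cont}. The quadratic form $v\mapsto\|v_A\|^2$ on
$\U$ has trace $\sum_{i\in A}P_{ii}\le hw$. Its eigenvectors with eigenvalue above $1/2$
span a space $V_A$ of dimension at most $2hw$. Write $t=v+v'$ with $v\in V_A$ and
$v'\perp V_A$. Then
\[
18w\ge\|t_{A^c}\|^2=\|v_{A^c}\|^2+\|v'_{A^c}\|^2\ge\|v'\|^2/2.
\]
Lemma \ref{lem:perc}, applied to $P$ with $\ell=h$, gives $v''$ with
$\|v'-v''\|_\infty\le(b-a)/2$. This vector is determined by a word of length at most
$144hw/(b-a)^2$. The set $D=\{i:v_i+v_i''>(a+b)/2\}$ satisfies the two inclusions.

For fixed $A$ and $v''$, it is the positivity set of $n$ affine functions of $v\in V_A$.
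By Sauer's lemma there are at most $(n+1)^{\dim V_A}$ such sets. Multiplying the three
counts gives the bound. Finally, $t=0$ produces the empty set, and
$D\subset\{i:t_i>a\}$ bounds the size of $D$.
\end{proof}

We now expand the criterion around $\tb$. Put $\xi_i=y_i-F(\eta_i)$,
$\zeta_i=\xi_i\nu(\eta_i)$, $W=\operatorname{diag}\{F'(\eta_i)\nu(\eta_i)\}$ and
\[
K=X(X\T WX)^{-1}X\T,\qquad s=X(\tb-\beta_0)=K\zeta.
\]
The diagonal entries of $W$ lie between two positive constants, so
$0\preceq K\preceq CP$ and $\sum_jK_{ij}^2\le CP_{ii}$. Since the $\zeta_j$ are
independent, centred and bounded,
\begin{equation}\label{eq:s}
\E\|s\|^2+\E\,\zeta\T K\zeta\le Cp,\qquad
\E\sum_is_i^4\le C\sum_iP_{ii}^2\le Cph.
\end{equation}
By Hoeffding's inequality, $\|s\|_\infty\le C\sqrt{h\log n}$ with high probability.

Let $T(v)=\max\{-1,\min(1,v)\}$ and define
\[
f_i(v)=\phi(y_i,\eta_i+v),\qquad r_i=f_i'(s_i),\qquad
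b_i(u,v)=f_i(u+v)-f_i(u)-f_i'(u)T(v).
\]
With $t=X(\beta-\tb)$, we have
\begin{equation}\label{eq:dec}
n\{L_n(\beta)-L_n(\tb)\}=\sum_ib_i(s_i,t_i)+\sum_ir_iT(t_i).
\end{equation}
The first sum is handled by a decomposition into level sets, as in \citet{BLM}. We write
$\mathcal W$ for the set of powers of two in $[1,2n]$. If $Q(t)\ge1$, then
$Q(t)\le w<2Q(t)$ for some $w\in\mathcal W$.

\begin{lemma}\label{lem:second}
There is $c_1>0$ such that, with high probability, $\sum_ib_i(s_i,t_i)\ge c_1Q(t)$ for all
$t\in\U$ with $Q(t)\ge1$.
\end{lemma}

\begin{proof}
For a small constant $\delta_0$, let $\kappa_i(v)=\inf_{|u|\le\delta_0}b_i(u,v)$. These
random functions are independent, and with high probability
$b_i(s_i,\cdot)\ge\kappa_i$ for all $i$. We first choose $\delta_0$ so that
\begin{equation}\label{eq:mean}
\E\kappa_i(v)\ge2c_1\min(1,v^2)\qquad\text{for all }v.
\end{equation}
Let $\chi(y,\eta)$ be the smaller of the two one-sided limits of
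$\partial_t^2\phi(y,\cdot)=F'\nu+(F-y)\nu'$ at $\eta$. It is lower semicontinuous in
$\eta$, and
\[
F(\eta)\chi(1,\eta)+F(-\eta)\chi(0,\eta)
=F'(\eta)\{\nu(\eta)-|\nu'(\eta+)-\nu'(\eta-)|\}.
\]
The right-hand side is positive. Indeed, \ref{R2} says that whenever the derivative of
one of the two summands of $\nu$ in \eqref{eq:score} jumps, the jump is smaller in modulus
than that summand. By compactness of $[-B,B]$, there is $\delta_1\in(0,1)$ such that
$\E\inf_{|u|\le2\delta_1}\chi(y_i,\eta_i+u)\ge c$ for all $i$. Taylor's formula then
gives \eqref{eq:mean} for $|v|\le\delta_1$, if $\delta_0\le\delta_1$. For
$|v|>\delta_1$, we have
\[
\E\kappa_i(v)\ge\E b_i(0,v)-C\delta_0=\mathcal M(\eta_i,v)-C\delta_0,
\]
and \eqref{eq:M} gives \eqref{eq:mean} for small $\delta_0$.

Put $g_i=\E\kappa_i-\kappa_i$. The following bounds hold for $b_i(u,\cdot)$, and hence
for $g_i$:
\begin{equation}\label{eq:g}
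|g_i(v)|\le C\min(1,v^2),\qquad
|g_i(v)-g_i(v')|\le C|v-v'|\min\{1,\max(|v|,|v'|)\}.
\end{equation}
Fix $\epsilon\in(0,1)$. As $\nu$ is integrable, there is a constant $a^*\ge1$ such that
every $g_i$ has oscillation at most $\epsilon$ on $[a^*,\infty)$ and on
$(-\infty,-a^*]$. Let $a_{-1}=0$ and $a_j=(1+\epsilon/a^*)^j/n$ for $j\ge0$. Let
$j^*\le C_\epsilon\log n$ be the first index with $a_{j^*}\ge a^*$.

Given $t\in\U(w)$, choose $D_j\in\mathcal D(w,a_j,a_{j+1})$ as in Lemma \ref{lem:level},
for $0\le j\le j^*$. These sets decrease with $j$. Round $t_i^+=\max(t_i,0)$ to $a_j$,
where $j$ is the last index with $i\in D_j$, and to zero if $i\notin D_0$. There are three
cases:
\begin{itemize}
\item if $i\notin D_0$, then $t_i^+\le2/n$;
\item if $i\in D_j\setminus D_{j+1}$ with $j<j^*$, then $a_j<t_i\le a_{j+2}$;
\item if $i\in D_{j^*}$, then $t_i>a_{j^*}\ge a^*$.
\end{itemize}
The rounding changes $g_i(t_i^+)$ by at most $C/n^2$ in the first case, and by at most
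$C\epsilon\min(1,t_i^2)$ in the other two. Thus
\[
\sum_ig_i(t_i^+)\le C\epsilon Q(t)+\frac Cn+\sum_{j=0}^{j^*}Y_{w,j},\qquad
Y_{w,j}=\max_{D\in\mathcal D(w,a_j,a_{j+1})}\sum_{i\in D}\{g_i(a_j)-g_i(a_{j-1})\}\ge0.
\]
With $\alpha_j=\min(1,a_j^2)$, each sum in $Y_{w,j}$ has at most $w/\alpha_j$ independent
centred terms bounded by $C\alpha_j$. Hoeffding's lemma and the maximal inequality give
\[
\E Y_{w,j}\le C_\epsilon\,(w\alpha_j)^{1/2}\big(w\sqrt h\log^2n/\alpha_j\big)^{1/2}
=C_\epsilon\,w\,h^{1/4}\log n .
\]
Hence $\E\sum_{w\in\mathcal W}\sum_jY_{w,j}/w\le C_\epsilon h^{1/4}\log^3n\to0$. The
negative coordinates are treated in the same way. So, with high probability,
$\sum_ig_i(t_i)\le C\epsilon Q(t)$ whenever $Q(t)\ge1$. Taking $C\epsilon\le c_1$ and
using \eqref{eq:mean} completes the proof.
\end{proof}

The term $ph$ in Theorem \ref{thm:fixed} comes from the next lemma. Its leave-out
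computations are of the kind used for stable algorithms; see \citet{BKZ}.

\begin{lemma}\label{lem:res}
We can write $r=z+z'$, where $Pz=0$, $\|z'\|^2=\OP(ph)$ and
$\E\exp(v\T z)\le\exp(C\|v\|^2\log n)$ for all $v\in\R^n$.
\end{lemma}

\begin{proof}
For $v\in\R^n$, let $\omega(v)$ have coordinates
$\xi_i\{\nu(\eta_i+v_i)-\nu(\eta_i)\}$. The map $\omega$ is Lipschitz. By
\eqref{eq:score}, the $i$th coordinate of $r-\{Ws-\zeta-\omega(s)\}$ is bounded by
$Cs_i^2$. This vector therefore has squared norm $\OP(ph)$, by \eqref{eq:s}. Note also
that $P(Ws-\zeta)=0$.

Split the indices into $N=\lceil1/h\rceil$ blocks, some possibly empty, and write
$i\sim j$ when $i$ and $j$ are in the same block. Under independent uniform assignment,
$\sum_{i\sim j}K_{ij}^2$ has mean at most
$\sum_iK_{ii}^2+N^{-1}\sum_{i,j}K_{ij}^2\le Cph$. Fix a partition for which this sum is at
most $Cph$, and put
\[
s_i^*=\sum_{j\not\sim i}K_{ij}\zeta_j,\qquad s_i^\circ=\sum_{j\ne i}K_{ij}\zeta_j .
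\]
Then $\E\|s-s^*\|^2+\E\|s-s^\circ\|^2\le Cph$. Let $\bar\omega_i$ equal $\omega_i(s^*)$ if
$|s_i^*|\le C_1\sqrt{h\log n}$, and zero otherwise. For a large constant $C_1$,
Hoeffding's inequality shows that $\bar\omega=\omega(s^*)$ with high probability. Define
\[
z=Ws-\zeta-(I-P)\bar\omega,\qquad z'=r-z .
\]

Given the responses outside a block $A$, the variables $\bar\omega_i$, $i\in A$, are
independent, centred and bounded by $C\sqrt{h\log n}$. H\"older's inequality over the
blocks and Hoeffding's lemma give
\[
\E\exp(v\T\bar\omega)\le\prod_A\big\{\E\exp(Nv_A\T\bar\omega)\big\}^{1/N}
\le\exp(CNh\|v\|^2\log n),
\]
and $Nh\le2$. Also, $Ws-\zeta=(WK-I)\zeta$, where $WK-I$ has bounded operator norm. The
exponential bound for $z$ follows from the Cauchy--Schwarz inequality.

To bound $z'$, it remains to prove $\E\|P\omega(s^\circ)\|^2\le Cph$. Write
$\omega_i(s^\circ)=\xi_i\varphi_i$, where $\varphi_i$ does not depend on $y_i$ and
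$\E\varphi_i^2\le Ch$. For $j\ne i$, let $\varphi_i^j$ be $\varphi_i$ computed with
$\zeta_j$ replaced by zero, so that $|\varphi_i-\varphi_i^j|\le C|K_{ij}|$. Integrating
over $y_j$ gives $\E\xi_i\xi_j\varphi_i^j\varphi_j=0$, and integrating over $y_i$ gives
$\E\xi_i\xi_j(\varphi_i-\varphi_i^j)\varphi_j^i=0$. Hence
\[
|\E\xi_i\xi_j\varphi_i\varphi_j|
=|\E\xi_i\xi_j(\varphi_i-\varphi_i^j)(\varphi_j-\varphi_j^i)|\le CK_{ij}^2 .
\]
Since $|P_{ij}|\le h$, we conclude that
$\E\|P\omega(s^\circ)\|^2\le Ch\sum_iP_{ii}+Ch\sum_{i,j}K_{ij}^2\le Cph$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
We bound the second sum in \eqref{eq:dec}. Fix $\epsilon\in(0,1)$, let $t\in\U$ satisfy
$Q(t)\ge1$, and take $w\in\mathcal W$ with $Q(t)\le w<2Q(t)$. Let
$D^+,D^-\in\mathcal D(w,1,1+\epsilon)$ be given by Lemma \ref{lem:level} for $t$ and $-t$.
Put
\[
D=D^+\cup D^-,\qquad v=t_{D^c}+\one_{D^+}-\one_{D^-}.
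\]
We have $v_i=T(t_i)$ unless $1<|t_i|\le1+\epsilon$. Thus
$\sum_i|v_i-T(t_i)|\le\epsilon Q(t)$ and $\|v\|\le2\sqrt{Q(t)}$. Since the $r_i$ are
bounded,
\begin{equation}\label{eq:first}
\Big|\sum_ir_iT(t_i)\Big|\le C\epsilon Q(t)+2\|z'\|\sqrt{Q(t)}+Y_w,
\end{equation}
where $Y_w$ is the maximum of
$2\sqrt w\,\|\Pi^Dz\|+|z\T(\one_{D^+}-\one_{D^-})|$ over all pairs $D^+,D^-$ in
$\mathcal D(w,1,1+\epsilon)$.

For any such pair, $|D|\le2w$. Moreover, $\Pi^Dz=\Xi z$ with $\Xi=\Pi^D(I-P)$. Since
$\Pi^Du=u_{D^c}$ for $u\in\U$, summing over an orthonormal basis of $\U$ gives
$\operatorname{tr}(\Pi^DP)=\sum_{i\notin D}P_{ii}$. Therefore
\[
\operatorname{tr}(\Xi\Xi\T)=\operatorname{tr}\Pi^D-\operatorname{tr}(\Pi^DP)\le2hw .
\]
By Lemma \ref{lem:res}, $\E e^{u\T z}\le e^{\sigma^2\|u\|^2/2}$ with $\sigma^2=C\log n$.
Following \citet{HKZ}, we introduce an independent standard normal vector $Z$. As $\Xi$
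has operator norm at most one,
\[
\E\exp\frac{\|\Xi z\|^2}{4\sigma^2}=\E\exp\frac{Z\T\Xi z}{\sqrt2\,\sigma}
\le\E\exp\frac{\|\Xi\T Z\|^2}4=\det(I-\Xi\Xi\T/2)^{-1/2}\le e^{hw}.
\]
Jensen's inequality and Lemma \ref{lem:level} now give
$\E\max\|\Pi^Dz\|^2\le C_\epsilon w\sqrt h\log^3n$. The maximal inequality applies to the
other term of $Y_w$, whose absolute value can be removed by exchanging $D^+$ and $D^-$.
Altogether $\E Y_w\le C_\epsilon wh^{1/4}\log^{3/2}n$, and so
$\sum_{w\in\mathcal W}Y_w/w\to0$ in probability.

Take $\epsilon$ small and combine \eqref{eq:dec}, \eqref{eq:first} and Lemma
\ref{lem:second}. With high probability, whenever $Q(t)\ge1$,
\[
n\{L_n(\beta)-L_n(\tb)\}\ge\frac{c_1}2Q(t)-2\|z'\|\sqrt{Q(t)}
\ge\frac{c_1}4Q(t)-C\|z'\|^2 .
\]
If $Q(t)<1$, then $\|t\|<1$ by \eqref{eq:Q}, and the left-hand side is at least
$r\T t-C\ge-\|z'\|-C$. Since $\|z'\|^2=\OP(ph)$, this proves the growth inequality.

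The other two bounds follow from \eqref{eq:s} and
$n|L_n(\tb)-L_n(\beta_0)|\le\zeta\T K\zeta+C\|s\|^2$. Every estimate above depends on the
model only through $n$, $p$, $h$ and $B$, which gives the uniformity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cons}]
(a) We use the matrix Chernoff bound of \citet{Tr}. If independent positive semidefinite
$p\times p$ matrices have norm at most $L$, and the smallest eigenvalue of their expected
sum is at least $\mu$, then that of their sum is at least $\mu/2$ with probability at
least $1-pe^{-\mu/(8L)}$. Taking $L=M^2p$ and $\mu=n\tau$, we get
$X\T X\succeq(n\tau/2)I$ with high probability.

On this event, Theorem \ref{thm:fixed} applies conditionally on the covariates, with
$B=MR$ and $h=2M^2p/(\tau n)$. By \eqref{eq:Q},
$Q(X(\beta-\tb))\ge cn\min\{\|\beta-\tb\|^2,1/p\}$, and (a) follows.

(b) Suppose that the value of \eqref{eq:crit} at $\beta$ does not exceed its value at
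$\tb$. By \eqref{eq:growth},
\[
c\min\{\|\beta-\tb\|^2,1/p\}\le\bar I_n+\OP(1/n+p^2/n^2)=\oP(1/p).
\]
With high probability, the minimum on the left is then the first term, for all such
$\beta$. These vectors thus form a compact set, which contains a global minimizer. On this
set, $\|\beta-\beta_0\|^2=\OP(p/n+\bar I_n)$.
\end{proof}

\subsection{Proofs of the results in Section \ref{sec:sharp}}

In model \eqref{eq:model}, write $\beta=(\mu,\beta^{(2)},\beta^{(3)})$ and put
\[
\theta_g=u_g\T\beta^{(2)}\quad(1\le g\le q),\qquad
\vartheta=u_0\T\beta^{(2)},\qquad \eta=\mu+\varepsilon\vartheta .
\]
The map $(\mu,\beta^{(2)})\mapsto(\mu,\eta,\theta)$ is a linear bijection of $\R^{q+2}$.
The linear predictor equals $\mu$ for type (i), $\eta\pm\theta_g$ in the cell $(g,\pm)$ of
type (ii), and $\vartheta$ for type (iii).

Put $\pi_0=F(\eta_0)$, $v_0=F'(\eta_0)$ and $m=n/(8q)\asymp n^{1/3}$. We regard type (i)
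as a cell with label $0$. For a cell $\gamma$ of type (i) or (ii), let $N_\gamma$ be its
size and $S_\gamma$ the sum of $y_i-\pi_0$ over it. Up to an additive constant, these
cells contribute to $nL_n$ the amount
\[
\Lambda(\mu,\eta,\theta)=\Lambda_0(\mu)
+\sum_{g=1}^q\{\Lambda_{g+}(\eta+\theta_g)+\Lambda_{g-}(\eta-\theta_g)\},
\]
where $\Lambda_\gamma(t)=N_\gamma\mathcal M(\eta_0,t-\eta_0)-S_\gamma\int_{\eta_0}^t\nu$.
The law of $\Lambda$ does not depend on $\delta$ or $\varepsilon$. Call a point
\emph{low} if $\Lambda(\mu,\eta,\theta)\le\inf\Lambda+n/q$.

\begin{lemma}\label{lem:NS}
\begin{enumerate}[label=(\alph*)]
\item For each $\epsilon\in(0,1)$ there is $c_\epsilon>0$ such that the following holds
with high probability. At every low point, $|\mu-\eta_0|<\epsilon$ and
$|\eta-\eta_0|<\epsilon$, and replacing any $\theta_g$ with $|\theta_g|\ge\epsilon$ by zero
lowers $\Lambda$ by at least $c_\epsilon m$.
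\item With high probability, $\Lambda$ has a minimizer $(\mu^*,\eta^*,\theta^*)$, and
every low point satisfies
\[
\Lambda(\mu,\eta,\theta)-\inf\Lambda\ge cn\{(\mu-\mu^*)^2+(\eta-\eta^*)^2\}.
\]
\item $(n/q)(\eta^*-\mu^*)$ converges in probability to $b^*=2(2\pi_0-1)/v_0>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
All $\oP(1)$ factors below are uniform over the cells. Bernstein's inequality gives
\[
N_0=(n/4)\{1+\oP(1)\},\qquad N_{g\pm}=m\{1+\oP(1)\},\qquad S_\gamma/N_\gamma=\oP(1).
\]
As $\nu$ is integrable, $\Lambda_\gamma(t)/N_\gamma=\mathcal M(\eta_0,t-\eta_0)+\oP(1)$
uniformly in $t$.

(a) By \eqref{eq:M}, $\Lambda_0(\mu)\ge n[c\min\{1,(\mu-\eta_0)^2\}-\oP(1)]$, and the
$g$th summand of $\Lambda$ is at least
\[
m\big[c\min\{1,(\eta-\eta_0)^2+\theta_g^2\}-\oP(1)\big].
\]
Since $\Lambda(\eta_0,\eta_0,0)=0$, low points have $\Lambda\le n/q=o(n)$. Hence
$\mu-\eta_0$ and $\eta-\eta_0$ are $\oP(1)$, uniformly over low points. The $g$th summand
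at $\theta_g=0$ is then $\oP(m)$, and (a) follows.

(b) Near $\eta_0$ we have
$\Lambda_\gamma''/N_\gamma=F'\nu+(F-\pi_0-S_\gamma/N_\gamma)\nu'$. So, for a small fixed
$\epsilon$, with high probability $\Lambda_\gamma''\ge cN_\gamma$ on
$[\eta_0-2\epsilon,\eta_0+2\epsilon]$ for all $\gamma$. Consider the box on which
$|\mu-\eta_0|$, $|\eta-\eta_0|$ and all $|\theta_g|$ are at most $\epsilon$. There the
second derivative of $\Lambda$ in a direction $(\dot\mu,\dot\eta,\dot\theta)$ is at least
\[
cn\dot\mu^2+cm\sum_g\{(\dot\eta+\dot\theta_g)^2+(\dot\eta-\dot\theta_g)^2\}
\ge cn(\dot\mu^2+\dot\eta^2).
\]
By (a), each low point can be moved into the interior of the box without changing
$(\mu,\eta)$ or increasing $\Lambda$. The infimum is therefore attained in the interior,
and Taylor's formula gives (b).

(c) We omit the stars and put $\Delta=\eta-\eta_0$. By (a),
$|\Delta|+\max_g|\theta_g|=\oP(1)$. Stationarity in $\mu$ gives $F(\mu)=\pi_0+S_0/N_0$, so
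$\mu-\eta_0=\OP(n^{-1/2})=\oP(q/n)$.

Near $\eta_0$ we have $\Lambda_{g\pm}(t)\ge cm(t-\eta_0)^2-CS_{g\pm}^2/m$. The sum of these
terms is nonpositive at the minimizer, and $\sum_{g,\pm}S_{g\pm}^2=\OP(qm)$. Hence
\begin{equation}\label{eq:rough}
q\Delta^2+\sum_g\theta_g^2=\OP(q/m).
\end{equation}
Stationarity in $\theta_g$ shows that $\Lambda_{g+}'(\eta+\theta_g)$ and
$\Lambda_{g-}'(\eta-\theta_g)$ have a common value $Z_g$. Stationarity in $\eta$ gives
$\sum_gZ_g=0$. Explicitly,
\begin{equation}\label{eq:stat}
N_{g\pm}\{F(\eta\pm\theta_g)-\pi_0\}-S_{g\pm}=\frac{Z_g}{\nu(\eta\pm\theta_g)} .
\end{equation}
In particular, $\sum_gZ_g^2=\OP(qm)$ by \eqref{eq:rough}.

Subtracting the two equations \eqref{eq:stat}, we get
\[
\theta_g=\theta_g^0+\oP(1)\big(|\Delta|+|\theta_g|+|Z_g|/m\big),\qquad
\theta_g^0=\frac{S_{g+}-S_{g-}}{2mv_0}.
\]
Thus $\sum_g(\theta_g-\theta_g^0)^2=\oP(q/m)$. Given the cell sizes, the $\theta_g^0$ are
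independent and centred, with variances $\{1+\oP(1)\}/(2mv_0)$ and fourth moments
uniformly $\OP(m^{-2})$. Also, $\sum_g(N_{g+}-N_{g-})^2=\OP(qm)$. The inequalities of
Chebyshev and Cauchy--Schwarz yield
\begin{equation}\label{eq:two}
2m\sum_g\theta_g^2=\frac q{v_0}+\oP(q),\qquad
\sum_g(N_{g+}-N_{g-})\theta_g=\oP(q).
\end{equation}

Now add all $2q$ equations \eqref{eq:stat}. As $1/\nu$ is continuously differentiable
near $\eta_0$, the right-hand sides add up to
\[
\frac2{\nu(\eta)}\sum_gZ_g+\oP(1)\sum_g|Z_g\theta_g|=\oP(q).
\]
On the left, expand $F$ to second order around $\eta$. Using \eqref{eq:two} and
$\sum_{g,\pm}S_{g\pm}=\OP(\sqrt n)=\oP(q)$, we obtain
\[
\{1+\oP(1)\}\,\frac n4\,v_0\,\Delta+\frac{F''(\eta_0)}{2v_0}\,q=\oP(q).
\]
Since $F''(\eta_0)=v_0(1-2\pi_0)$, this proves (c).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ex1}]
(a) For $\varepsilon=0$, the eigenvalues of $H$ are $1/2$, $(q+1)/(4q)$,
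$\delta(q+1)/q$ and $1/2-\delta/q$. The term $\varepsilon u_0$ changes $H$ by
$O(\varepsilon q)=o(1)$ in operator norm. The other two bounds are immediate.

(b) With high probability there are at most $2\delta n/q$ observations of type (iii). By
\ref{P1}, $n\bar I_n=o(n/q)$. Let $\beta$ be any vector at which \eqref{eq:crit} is within
$1/n$ of its infimum. Compare it with the vector that has the same third block and
corresponds to $(\mu^*,\eta^*,\theta^*)$. For large $n$, this gives
\[
\Lambda(\mu,\eta,\theta)-\inf\Lambda\le4\|\rho\|_\infty\frac{\delta n}q+n\bar I_n+1
\le5\|\rho\|_\infty\frac{\delta n}q .
\]
For small $\delta$ the point is low. Since $q\ge c_0n^{2/3}/5$, Lemma \ref{lem:NS}(b)
gives
\[
|\mu-\mu^*|+|\eta-\eta^*|\le C\sqrt{\delta/q}\le C\sqrt{\delta/c_0^3}\;\frac qn,
\]
with $C$ independent of $\delta$. Fix $\delta$ so that the right-hand side is at most
$b^*q/(4n)$. By Lemma \ref{lem:NS}(c), with high probability every such $\beta$ satisfies
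\[
\frac{b^*q}{2n}\le\eta-\mu=\varepsilon\vartheta\le\frac{\sqrt{q+1}\,\|\beta\|}{n\Gamma_n}.
\]
As $q\to\infty$, this implies $\|\beta\|>\Gamma_n$ for large $n$.

(c) For the existence of a minimizer, it suffices to show that the vectors $\beta$
considered in (b) form a bounded set. Lemma \ref{lem:NS}(a) bounds $\mu$ and $\eta$. It
also bounds each $\theta_g$, because $n\bar I_n+1=o(m)$. Suppose that
$\|\beta^{(3)}\|\ge1$. By \eqref{eq:M} and the Paley--Zygmund inequality, setting
$\beta^{(3)}=0$ lowers $\E L_n$ by a positive constant. On the other hand,
$\sup_\beta|L_n(\beta)-\E L_n(\beta)|=\OP(\sqrt{p/n})$ for any law of the covariates
\citep[Lemma A.1]{BBC2}, and $\bar I_n\to0$. So $\|\beta^{(3)}\|<1$ for all these vectors,
with high probability.

The log-likelihood splits into a function of $(\mu,\vartheta,\theta)$ and a function of
$\beta^{(3)}$. With high probability, each cell of types (i) to (iii) contains both
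responses, so the first function has a maximizer. Let $t_\gamma$ be its linear predictor
in cell $\gamma$, and let $\bar y_\gamma$ and $\pi_\gamma$ be the observed and true
proportions. We compare the likelihood with its value at $\beta_0$, and bound the
Kullback--Leibler divergence below by Pinsker's inequality and above by the chi-square
divergence. This gives
\[
2\sum_\gamma N_\gamma\{\bar y_\gamma-F(t_\gamma)\}^2
\le\sum_\gamma\frac{N_\gamma(\bar y_\gamma-\pi_\gamma)^2}{\pi_\gamma(1-\pi_\gamma)}=\OP(q).
\]
Hence $\sum_\gamma N_\gamma\{F(t_\gamma)-\pi_\gamma\}^2=\OP(q)$, and in particular
$(\mu-\eta_0)^2=\OP(q/n)$.

In the score equation for $\vartheta$, type (ii) contributes at most $\varepsilon n\le1$ in
modulus. Therefore $\vartheta=\oP(1)$ and $\eta-\eta_0=\oP(1)$. The score equation for
$\theta_g$ gives $F(\eta+\theta_g)-F(\eta-\theta_g)=\oP(1)$ uniformly in $g$, so
$\max_g|\theta_g|=\oP(1)$. It follows that $\sum_g\theta_g^2=\OP(q/m)$ and
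\[
\|\beta^{(2)}\|^2=\frac{\vartheta^2+\sum_g\theta_g^2}{q+1}=\OP(q/n).
\]

Finally, let $b$ denote the third block. The increment of the negative log-likelihood of a
type (iv) observation is $\log\cosh(\varsigma\T b/2)-(y-1/2)\varsigma\T b$. Its mean is at
least $c\|b\|^2$ for $\|b\|\le1$. By symmetrization and the contraction inequality, the
supremum of the centred empirical process over $\|b\|\le u$ has mean at most
$Cu\sqrt{p/n}$. Taking $u$ to be a large multiple of $\sqrt{p/n}$ and using convexity, we
see that the maximizer exists with high probability and has norm $\OP(\sqrt{p/n})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ex2}]
Write $\lambda=\lambda_n$ and $k=\lfloor c_0/(3\lambda)\rfloor$. For large $n$, we have
$c_0/4\le k\lambda\le1$ and $3k\le p$, and also $k=o(\sqrt n)$. For constants
$\epsilon,\delta\in(0,1/4]$ to be chosen, let $d$ be the power of two in
$(\epsilon k/2,\epsilon k]$. Let $u_0,\dots,u_{d-1}$ be the rows of a Hadamard matrix of
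order $d$. Put $\varepsilon=1/(n\Gamma_n)$, $b_0=(\lambda,\dots,\lambda)\in\R^k$ and
$\beta_0=(b_0,0,0)\in\R^k\times\R^d\times\R^{p-k-d}$. With $\varsigma$ and $\varsigma'$
vectors of independent symmetric signs, let
\[
x=\begin{cases}
(\varsigma,\ \varepsilon(\varsigma\T b_0)u_0,\ 0)&\text{with probability }1/4,\\
(0,\ u_g,\ 0)&\text{with probability }\delta/d,\text{ for each }0\le g<d,\\
(0,\ 0,\ \varsigma')&\text{otherwise.}
\end{cases}
\]
For $\varepsilon=0$, the eigenvalues of $H$ are $1/4$, $\delta$ and $3/4-\delta$. The
perturbation has norm $O(\varepsilon k)=o(1)$. This and \eqref{eq:scad} prove (a).

The third block separates from the others in \eqref{eq:crit}. Let $\Phi(b,b')$ be the part
of \eqref{eq:crit} that involves the first two blocks, minus the corresponding unpenalized
loss at $(b_0,0)$. Observations of the first type have linear predictor $\varsigma\T b''$,
where $b''=b+\varepsilon(u_0\T b')b_0$.

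The first $k$ covariates by themselves form a bounded logistic model with $M=R=1$ and
$\tau=1/4$. By Theorem \ref{thm:cons}(a), the first type therefore contributes to $\Phi$ at
least
\[
c\min\{\|b''-b_0\|^2,1/k\}-\OP(k/n),
\]
where $c$ depends only on $\rho$. Next, consider a nonempty cell of the second type, of
size $N$, in which the variables $y_i-1/2$ add up to $S$. By \eqref{eq:M} and
$|\int_0^t\nu|\le C\min(1,|t|)$, it contributes at least $-CS^2/(nN)$. These $d$ cells
together contribute at least $-\OP(k/n)$.

Suppose that $\|(b,b')\|\le\Gamma_n$, so that
$|\varepsilon u_0\T b'|\le\sqrt d/n\le1/2$. If at least $k/2$ coordinates of $b$ have
modulus at least $\lambda/4$, the penalty is at least $J(1/4)k\lambda^2/2$. Otherwise
$\|b''-b_0\|^2\ge k\lambda^2/32$. Now $1/k\ge k\lambda^2$ and $k/n=o(k\lambda^2)$. So there
is $c_2>0$, depending only on $\rho$ and $J$, such that with high probability
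\[
\inf_{\|(b,b')\|\le\Gamma_n}\Phi(b,b')\ge c_2k\lambda^2 .
\]

At the point $(0,u_0/(\varepsilon d))$, on the other hand, the linear predictor equals the
true one outside the cell $g=0$. With high probability, that cell has at most $2\delta n/d$
observations. Hence
\[
\Phi\Big(0,\frac{u_0}{\varepsilon d}\Big)
\le\frac{a+1}2\,d\lambda^2+\frac{4\|\rho\|_\infty\delta}d
\le\Big(\frac{a+1}2\,\epsilon+\frac{128\|\rho\|_\infty\delta}{\epsilon c_0^2}\Big)k\lambda^2 .
\]
Choosing first $\epsilon$ and then $\delta$ small makes the last factor in parentheses
smaller than $c_2$, which proves (b).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:iff}]
Sufficiency in (a) is Theorem \ref{thm:cons}(b). Under \ref{P2}, the condition
$p\lambda_n\to0$ implies both \ref{P1} and $p=o(\sqrt n)$, so the same theorem gives
sufficiency in (b).

If the condition in (a) or (b) fails, then along a subsequence $p\ge c_0n^{2/3}$ or
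$p\lambda_n\ge c_0$, respectively, for some $c_0\in(0,1]$. The proofs of Theorems
\ref{thm:ex1} and \ref{thm:ex2} apply along that subsequence, and we use their models with
$\Gamma_n=n$. For the remaining $n$, take independent symmetric signs as covariates and
$\beta_0=0$. The resulting sequence of models is bounded, and the estimator is not
consistent on it.
\end{proof}

\end{document}
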